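\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Assigning closed-loop dynamics to hyperbolic systems\\ by matching boundary traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the closed-loop stability theorem of Gehring, Deutscher and Irscheid. The theorem concerns linear heterodirectional hyperbolic systems with distinct velocities, full actuation at one boundary and a reflection matrix of full column rank at the other. It states that a dynamic state feedback transfers the pointwise asymptotic stability of a target system, with homogenized velocities and arbitrary in-domain couplings, to the closed loop. The original proof uses two backstepping transformations, their kernel equations and their inverses. Here, plant and target are given the same trace at the unactuated boundary, and the controller stores the part of this trace that the plant state leaves free. This yields a feedback and its stability proof without any kernel. By Green's formula, the original feedback matches the traces as well after one transport time. Hence, the theorem also follows in its original form, with convergence that is uniform in space.
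\end{abstract}

\section{Introduction}

Backstepping stabilizes a boundary-controlled hyperbolic system by mapping it onto a target system. If several components travel in one direction at different velocities, the usual Volterra transformation does not reach every target, as certain coupling terms have to be kept in it (see \cite{Hu16,Hu19}). For constant velocities, arbitrary in-domain couplings were obtained in \cite{Red22,Red24} by a time-affine transformation. Gehring, Deutscher and Irscheid \cite{GDI} interpreted this as a dynamic feedback and extended it to spatially varying velocities. Their controller consists of delay lines that equalize the transport times in each direction. Their main theorem states that the closed loop inherits the pointwise asymptotic stability of the target, provided that the velocities are distinct and the reflection matrix at the unactuated boundary has full column rank. The proof passes through a Volterra transformation, a componentwise rescaling of space and a second Volterra transformation. Each of the two transformations needs an inverse, and a kernel whose existence rests on the analysis in \cite{Hu19}. We know of no other proof.

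This paper replaces that chain by a single identification. A solution of the plant is determined by its trace at the unactuated boundary, and so is a solution of the target. Two states are identified if they produce the same trace. The work lies in showing that the plant state and the delay lines together encode one time window of the trace. This is done by exchanging spatial profiles for traces, one velocity at a time. The resulting design in Sections~\ref{sec:trace} and~\ref{sec:general} involves no kernel equation, and every exchange is an application of the same contraction argument. Its gains differ as formulas from those of \cite{GDI}. Therefore, Section~\ref{sec:back} shows that the latter lead to the same identification, so that one estimate proves stability for both. No result of \cite{GDI,Hu16,Hu19} is assumed.

Several ingredients are known. The controller structure and the class of targets are those of \cite{GDI}. Solving forward in time, backward in time and then in the spatial direction is the controllability method of Li and Rao \cite{LiRao} (see also \cite[Sec.~2]{HO}). A time window of a boundary value serves as the state in hyperbolic controller forms \cite{Rus,WR}. For several inputs, such forms are studied in \cite{EW,SGI}; the one in \cite{SGI} is derived from a backstepping transformation and contains input predictions. Closest to Section~\ref{sec:trace} is the predictive design in \cite{SAC}, which controls semilinear systems with several velocities by working along characteristics. Contraction in a weighted norm is standard (e.g., \cite{CN}), and tilted weights like the one in \eqref{eq:clock} occur in the kernel estimates of \cite{Hu16,Hu19}. The contribution is the exchange argument for the extended state and the proof that it provides.

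Section~\ref{sec:problem} states the problem. The states are parametrized by traces in Section~\ref{sec:trace}, and the stability theorem is proved in Section~\ref{sec:feedback}. Section~\ref{sec:example} computes the feedback for an example.

\textit{Notation:} Vectors in $\R^n$ are split as $x=\col(x_-,x_+)$ into two groups of $m\ge1$ and $n-m\ge1$ components, and matrices are split accordingly. The unit vectors are $e_i$. The profile $x(\cdot,t)$ is abbreviated by $x(t)$, and $\|\cdot\|$ is the supremum norm.

\section{Problem statement}
\label{sec:problem}

Consider the plant
\begin{subequations}\label{eq:sys}
\begin{align}
\partial_t x(z,t)&=\Lambda(z)\partial_z x(z,t)+A(z)x(z,t) \label{eq:sys_pde}\\
x_+(0,t)&=Q_0x_-(0,t),\qquad x_-(1,t)=Q_1x_+(1,t)+u(t)
\end{align}
\end{subequations}
for $z\in[0,1]$ and $t\ge0$. The matrix $A$ is continuous with $a_{ii}=0$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ is of class $C^1$ with
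\begin{equation}\label{eq:order}
\lambda_1>\dots>\lambda_m>0>\lambda_n>\dots>\lambda_{m+1}\qquad\text{on }[0,1].
\end{equation}
Thus, each group is ordered from fast to slow. These are the assumptions of \cite{GDI}, written with signed velocities and $m=n_-$. As in the theorem there, $\rank Q_0=m$ is assumed throughout. Fix a left inverse $S$, so that $SQ_0=I$.

With $\bar\Lambda=\diag(\lambda_mI_m,\lambda_nI_{n-m})$, the target system is
\begin{subequations}\label{eq:tar}
\begin{align}
\partial_t\bar\chi(z,t)&=\bar\Lambda(z)\partial_z\bar\chi(z,t)+\bar B(z)\bar\chi(z,t) \label{eq:tar_pde}\\
\bar\chi_+(0,t)&=Q_0\bar\chi_-(0,t)\\
\bar\chi_-(1,t)&=B_0\bar\chi_-(0,t)+B_1\bar\chi_+(1,t)+\int_0^1B(\zeta)\bar\chi(\zeta,t)\dd\zeta=:\mathcal B\bar\chi(t), \label{eq:tar_bc}
\end{align}
\end{subequations}
where $B_0$, $B_1$ and the continuous matrices $B$, $\bar B$ are arbitrary. The invertible matrix $M=\diag(M^-,M^+)$ is defined by the linear ODE
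\begin{equation}\label{eq:M}
\bar\Lambda M'=M\diag(\bar B^{--},\bar B^{++}),\qquad M(0)=I.
\end{equation}

Introduce the signed transport times $\phi_i(z)=\int_0^z\mathrm d\zeta/\lambda_i(\zeta)$ and $\tau_i=\phi_i(1)$, and let $\bar\phi_i$ be defined in the same way from $\bar\Lambda$. The $i$-characteristics are the curves $t+\phi_i(z)=\text{const}$. A \emph{solution} of \eqref{eq:sys_pde} is a piecewise continuous function that satisfies $\mathrm dx_i/\mathrm dt=(Ax)_i$, in integrated form, along every $i$-characteristic. Here, piecewise continuity means that, on bounded sets, $x_i$ is uniformly continuous on each of finitely many $i$-characteristics and on each of the remaining strips. Solutions of the other systems are defined likewise. The \emph{trace} of a solution is $f=x(0,\cdot)$.

Initial conditions (ICs) are piecewise continuous and need not be compatible with the boundary conditions (BCs). At the corners, the BC takes precedence at $z=0$ and the IC at $z=1$. As in \cite{GDI}, \emph{asymptotic stability pointwise in space} means that the state tends to zero at each point for every such IC.

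The controller has the components $w_i(s,t)$, $s\in\mathcal I_i$, where
\[
\mathcal I_i=(\tau_i,\tau_m]\quad\text{for }i\le m,\qquad \mathcal I_i=[\tau_n,\tau_i)\quad\text{for }i>m.
\]
Since $\mathcal I_m$ and $\mathcal I_n$ are empty, these form $n-2$ delay lines, while $w_m(\tau_m,t)$ and $w_n(\tau_n,t)$ are only names of signals. The dynamic state feedback reads
\begin{subequations}\label{eq:ctrl}
\begin{align}
\partial_tw_i(s,t)&=\partial_sw_i(s,t) \label{eq:ctrl_a}\\
w_i(\tau_i,t)&=x_i(1,t)+J_i(x(t),w(t)),&& i=1,\dots,n \label{eq:ctrl_b}\\
w_-(\tau_m,t)&=M^-(1)\,\mathcal B\bar\chi(t)+\bar J(\bar\chi(t)),&& \bar\chi(t)=\Theta(x(t),w(t)), \label{eq:ctrl_c}
\end{align}
\end{subequations}
with \eqref{eq:ctrl_b} imposed for $t\ge0$ and \eqref{eq:ctrl_c} for $t>0$. For $i>m$, \eqref{eq:ctrl_b} feeds a delay line. For $i\le m$, it is the control law $u_i=w_i(\tau_i,t)-J_i-e_i^\top Q_1x_+(1,t)$. This is the structure used in \cite{GDI}, with each line parametrized by transport time instead of position. The linear maps $\Theta$, $J$ and $\bar J$ are called the \emph{gains}.

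The proof has three steps:
\begin{enumerate}
\item Both $(x,w)$ and $\bar\chi$ are shown to encode a trace on $[\tau_n,\tau_m]$. This defines $\Theta$.
\item The feedback makes the trace of the plant equal to that of a target solution.
\item The trace tends to zero and bounds the whole closed-loop state.
\end{enumerate}

\section{Parametrization by the boundary trace}
\label{sec:trace}

All solutions in this section come from one existence result, which is given first.

\subsection{Preliminary existence result}

A \emph{cell} is a compact subset of $[0,1]\times\R$ cut out by bounds on some of the functions $t$ and $t+\phi_k(z)$. By \eqref{eq:order}, each of these functions is constant or strictly monotone along a characteristic. Hence, characteristics meet a cell in arcs whose end points vary continuously. A \emph{clock} is a $C^1$ function $\Phi(z,t)$ whose derivative along the characteristics never vanishes. The \emph{foot} of an arc is the end at which $\Phi$ is smallest.

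\begin{lem}[Integration along characteristics]\label{lem:clock}
Consider \eqref{eq:sys_pde} or \eqref{eq:tar_pde}, with any continuous coupling matrix, on a cell with a clock. Prescribe each component at the feet of its arcs by piecewise continuous data. On an interval of the side $z=0$, the prescribed value may also contain a reflection, i.e., a constant linear combination of other components at the same point, provided that those components are prescribed without reflections. Then there is exactly one solution, and its supremum is bounded by a constant times that of the data.
\end{lem}

\begin{proof}
Integrate each equation from the foot and insert the result into the reflections. This gives an equivalent equation $x=d+\mathcal Gx$, where $d$ depends only on the data. The value of $\mathcal Gx$ at a point $P$ consists of a bounded number of integrals over arcs on which $\Phi\le\Phi(P)$. On these arcs $|\mathrm d\Phi/\mathrm dt|\ge\delta>0$, so that
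\[
\int e^{\mu\Phi}\,|\mathrm dt|\le\frac{e^{\mu\Phi(P)}}{\mu\delta},\qquad\mu>0.
\]
Thus, $\mathcal G$ is a contraction in the norm $\sup e^{-\mu\Phi}|x|$ on bounded Borel functions if $\mu$ is large.

For piecewise continuity, mark the characteristics whose feet are discontinuities of the data or ends of a reflection interval. Also mark all characteristics through the points where these meet $z=0$. The functions that are piecewise continuous with respect to the marked curves form a closed subspace. It is preserved by $x\mapsto d+\mathcal Gx$, by dominated convergence, because characteristics of different velocities meet at most once.
\end{proof}

The first application uses the clock $\Phi=z$ on
\[
\Omega(a,b)=\{(z,t): t+\phi_n(z)\ge a,\ t+\phi_m(z)\le b\}.
\]
Since $\lambda_m$ and $\lambda_n$ are the slowest velocities, both inequalities persist when $z$ decreases along a characteristic. All feet therefore lie on $z=0$. Consequently, for either PDE, \emph{every piecewise continuous $f$ on $[a,b]$ is the trace of exactly one solution on $\Omega(a,b)$}. By uniqueness, $b=\infty$ is allowed too. On the translates of $D=\Omega(\tau_n,\tau_m)$, the bound in Lemma~\ref{lem:clock} gives
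\begin{equation}\label{eq:side}
\|x(t)\|\le c\sup_{s\in[\tau_n,\tau_m]}|f(t+s)|,
\end{equation}
with $c$ independent of $t$.

\subsection{Exchange of profiles for traces}

Let $\gamma_k$ be the $k$-characteristic from $(1,0)$ to $(0,\tau_k)$, and let $D_k$ be the closed triangle bounded by $\gamma_k$, $t=0$ and $z=0$. The triangles $D_1\subset\dots\subset D_m$ lie in the future, $D_{m+1}\subset\dots\subset D_n$ lie in the past, and $D=D_m\cup D_n$. A trace, or a solution with this trace, is called \emph{admissible} if
\begin{equation}\label{eq:adm}
f_+(t)=Q_0f_-(t)\quad\text{for }t>0,\qquad f_-(t)=Sf_+(t)\quad\text{for }t<0.
\end{equation}
Given data are said to \emph{parametrize} the admissible solutions if every piecewise continuous choice of them belongs to exactly one such solution, with a bound as in Lemma~\ref{lem:clock}.

The idea is that the $k$-characteristics in $D_k$ run parallel to $\gamma_k$ and join the two straight sides. Hence, $x_k$ can be prescribed on either side, and its profile can be exchanged for its trace.

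\begin{lem}[Exchange]\label{lem:exchange}
For $k\le m$, the admissible solutions of \eqref{eq:sys_pde} on $D_k$ are parametrized by $x(\cdot,0)$ together with $f_j$ on $(\tau_j,\tau_k]$, $j<k$. For $k>m$, they are parametrized by $x(\cdot,0)$ together with $f_j$ on $[\tau_k,\tau_j)$, $m<j<k$.
\end{lem}

\begin{proof}
Let $k\le m$. Along a $j$-characteristic,
\begin{equation}\label{eq:clock}
\Phi=t+\theta\phi_k(z)\qquad\text{satisfies}\qquad\frac{\mathrm d\Phi}{\mathrm dt}=1-\theta\frac{\lambda_j}{\lambda_k}.
\end{equation}
For $\theta=1$, this is negative if $j<k$, zero if $j=k$ and positive if $j>k$. Every $\theta\ne1$ close to $1$ therefore gives a clock, and only the sign for $j=k$ depends on the choice. In either case, $t+\phi_k(z)$ does not increase on the way to a foot, so this way never leaves $D_k$ across $\gamma_k$. A negative sign puts the feet on $z=0$. A positive sign puts them on $t=0$ or, for $j>m$, on $z=0$, where \eqref{eq:adm} is a reflection. By Lemma~\ref{lem:clock} with $\theta<1$ and $\theta>1$, respectively, each of the following data sets parametrizes the admissible solutions on $D_k$:
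\begin{align*}
(\alpha_k)&\qquad f_j\text{ on }[0,\tau_k]\text{ for }j<k,\qquad x_j(\cdot,0)\text{ for }j\ge k,\\
(\beta_k)&\qquad f_j\text{ on }[0,\tau_k]\text{ for }j\le k,\qquad x_j(\cdot,0)\text{ for }j>k.
\end{align*}
The set $(\alpha_1)$ is $x(\cdot,0)$, which proves the claim for $k=1$. For $k<m$, the set $(\alpha_{k+1})$ consists of $(\beta_k)$ and of $f_1,\dots,f_k$ on $(\tau_k,\tau_{k+1}]$. Hence, an admissible solution on $D_k$ has exactly one admissible extension to $D_{k+1}$ for each choice of these additional traces. The claim follows by induction. The case $k>m$ results from reversing time, which interchanges the two groups as well as $Q_0$ and $S$.
\end{proof}

\subsection{Result of the exchange}

\begin{thm}[State transformation]\label{thm:iso}
For every piecewise continuous $(x_0,w_0)$, there is exactly one pair $(\hat x,\hat\chi)$ of solutions of \eqref{eq:sys_pde} and \eqref{eq:tar_pde} on $D$ with a common admissible trace $\hat f$ such that
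\[
\hat x(\cdot,0)=x_0,\qquad \hat f_i=w_{0,i}\text{ on }\mathcal I_i,\quad i=1,\dots,n.
\]
The map $\Theta(x_0,w_0)=\hat\chi(\cdot,0)$ is a bijection onto the piecewise continuous profiles. Both $\Theta$ and $\Theta^{-1}$ are bounded in the supremum norm.
\end{thm}

\begin{proof}
Lemma~\ref{lem:exchange} for $D_m$ and $D_n$ shows that $(x_0,w_0)$ parametrizes the admissible solutions of \eqref{eq:sys_pde} on $D$. Those of \eqref{eq:tar_pde} are parametrized by $\hat\chi(\cdot,0)$ alone, by Lemma~\ref{lem:clock} with the clock $t$ on $D_m$ and $-t$ on $D_n$, because each group has only one velocity. Since $D=\Omega(\tau_n,\tau_m)$, both families are also parametrized by the admissible traces on $[\tau_n,\tau_m]$.
\end{proof}

\section{Dynamic state feedback controllers}
\label{sec:feedback}

First, gains are read off from Theorem~\ref{thm:iso}. Then, the gains of \cite{GDI} are considered. The stability theorem at the end covers both choices.

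\subsection{General closed-loop dynamics}
\label{sec:general}

With $\Theta$, $\hat x$ and $\hat\chi$ from Theorem~\ref{thm:iso} and $\bar\chi_0=\Theta(x_0,w_0)$, complete the \emph{trace gains} by
\begin{equation}\label{eq:gains}
J_i(x_0,w_0)=\int_{\gamma_i}(A\hat x)_i\dd t,\qquad
\bar J(\bar\chi_0)=\int_{\gamma_m}M^-\bar B^{-+}\hat\chi_+\dd t.
\end{equation}
The integrands are the derivatives of $\hat x_i$ along $\gamma_i$ and, by \eqref{eq:M}, of $M^-\hat\chi_-$ along $\gamma_m$. Therefore,
\begin{equation}\label{eq:ends}
\hat f_i(\tau_i)=x_{0,i}(1)+J_i(x_0,w_0),\qquad
\hat f_-(\tau_m)=M^-(1)\bar\chi_{0,-}(1)+\bar J(\bar\chi_0).
\end{equation}

\begin{thm}[Closed-loop dynamics]\label{thm:equiv}
With the trace gains, the closed loop \eqref{eq:sys}, \eqref{eq:ctrl} has exactly one solution for each piecewise continuous IC. The function $\bar\chi(t)=\Theta(x(t),w(t))$ solves \eqref{eq:tar} and has the same trace $f$ as $x$. With $f=\hat f$ on $[\tau_n,0)$,
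\begin{equation}\label{eq:store}
w_i(s,t)=f_i(t+s).
\end{equation}
\end{thm}

\begin{proof}
Let $(x,w)$ be a closed-loop solution and extend $x$ to $D_n$ by $\hat x$. Since $SQ_0=I$, the relation $f_-=Sf_+$ holds at all times. Hence, for each $t\ge0$, the translate $x(\cdot,t+\cdot)$ is admissible on $D$.

Equation \eqref{eq:store}, including $s=\tau_i$, follows by induction within each group, starting from its fastest component. Suppose that it holds for the components faster than $i$. By Lemma~\ref{lem:exchange}, the translate then agrees on $D_i$ with the solution that Theorem~\ref{thm:iso} assigns to $(x(t),w(t))$. Thus, \eqref{eq:ctrl_b} and \eqref{eq:ends} give $w_i(\tau_i,t)=f_i(t+\tau_i)$ for $t\ge0$. Both sides of \eqref{eq:store} are constant along $s+t=\text{const}$. Each such line reaches $s=\tau_i$ at a time $t\ge0$ or, for $i>m$, reaches $t=0$ within $\mathcal I_i$, where \eqref{eq:store} holds by the choice of the extension. This completes the induction.

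Let $X$ solve \eqref{eq:tar_pde} on $\Omega(\tau_n,\infty)$ with trace $f$. By \eqref{eq:store}, the translates of $x$ and $X$ are the pair assigned to $(x(t),w(t))$. Hence, $X(t)=\bar\chi(t)$, and \eqref{eq:ends} yields
\begin{equation}\label{eq:end}
w_-(\tau_m,t)=M^-(1)\bar\chi_-(1,t)+\bar J(\bar\chi(t)).
\end{equation}
So \eqref{eq:ctrl_c} is equivalent to \eqref{eq:tar_bc}, and $\bar\chi$ solves \eqref{eq:tar}. Uniqueness follows because $\Theta$ is injective and \eqref{eq:tar} is uniquely solvable (see Remark~\ref{rem:wp}).

For existence, solve \eqref{eq:tar} with the IC $\Theta(x_0,w_0)$, extend the solution to $D_n$ by $\hat\chi$ and call its trace $f$. Let $x$ solve \eqref{eq:sys_pde} with trace $f$ and define $w$ by \eqref{eq:store}. Again, the translates of the two solutions are the pair assigned to $(x(t),w(t))$. Thus, \eqref{eq:ends} and \eqref{eq:tar_bc} give \eqref{eq:ctrl}, and the injectivity of $\Theta$ gives the IC.
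\end{proof}

\begin{rem}\label{rem:wp}
Unique solvability is standard for systems such as \eqref{eq:tar}, in which each inflow value is a linear combination of outflow values and of spatial integrals with bounded weights. Indeed, set up $x=d+\mathcal Gx$ as in Lemma~\ref{lem:clock} on a time step $h$ shorter than all transit times, so that outflow values are reached from the initial line. The spatial integrals are continuous in $t$ and affect only a boundary layer of width $O(h)$. With $\|x\|_1=\sup_t\int|x(z,t)|\dd z$, this gives $\|\mathcal Gx\|\le c(h\|x\|+\|x\|_1)$ and $\|\mathcal Gx\|_1\le ch\|x\|$. Hence, $\mathcal G^2$ is a contraction for small $h$, and the step can be repeated. \hfill$\triangle$
\end{rem}

\subsection{Backstepping gains}
\label{sec:back}

This subsection is needed only to cover the particular feedback of \cite{GDI}. That feedback is defined by two Volterra operators of the form
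\[
(\mathcal Vx)(z)=N(z)x(z)+\int_0^zV(z,\zeta)x(\zeta)\dd\zeta,
\]
whose piecewise continuous kernels satisfy
\begin{subequations}\label{eq:ker}
\begin{align}
\Lambda(z)\partial_zV(z,\zeta)+\partial_\zeta\big(V(z,\zeta)\Lambda(\zeta)\big)&=V(z,\zeta)A(\zeta) \label{eq:ker_pde}\\
\Lambda(z)V(z,z)-V(z,z)\Lambda(z)&=N(z)A(z)-\Lambda(z)N'(z) \label{eq:ker_diag}
\end{align}
\end{subequations}
for $0\le\zeta\le z\le1$, with \eqref{eq:ker_pde} understood along characteristics. The first operator $\mathcal K$ has $(N,V)=(I,-K)$. The second operator $\mathcal L$ has $(N,V)=(M,L)$, with $(\bar\Lambda,\bar B)$ in place of $(\Lambda,A)$.

Let $Q=\col(I,Q_0)$ and define the row vectors $g_i$ by
\begin{equation}\label{eq:g}
g_i(\phi_i(z))=e_i^\top K(z,0)\Lambda(0)Q,\qquad g_i=0\text{ on }\mathcal I_i.
\end{equation}
The conditions at $\zeta=0$ are $g_ie_j=0$ for $i\le j\le m$ and
\begin{equation}\label{eq:L0}
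e_i^\top L(z,0)\bar\Lambda(0)Q=-g_i(\bar\phi_i(z)).
\end{equation}
In \cite{GDI}, artificial BCs select one solution $K$, $L$. Here, any solution is allowed, and Remark~\ref{rem:ker} shows that solutions exist. The extended state of \cite{GDI} is
\begin{equation}\label{eq:chi}
\chi_i(z)=\begin{cases}(\mathcal Kx)_i(\phi_i^{-1}(s)),& s\notin\mathcal I_i\\ w_i(s),& s\in\mathcal I_i\end{cases}
\qquad\text{with } s=\bar\phi_i(z),
\end{equation}
and the feedback of \cite{GDI} is \eqref{eq:ctrl} with the \emph{backstepping gains}
\begin{equation}\label{eq:bgains}
\Theta(x,w)=\mathcal L^{-1}\chi,\qquad J=-\int_0^1K(1,\zeta)x(\zeta)\dd\zeta,\qquad \bar J=\int_0^1\big(L(1,\zeta)\bar\chi(\zeta)\big)_-\dd\zeta.
\end{equation}
By the Neumann series, $\mathcal L^{-1}$ is a Volterra operator of the same form with a bounded kernel. Hence, this closed loop is uniquely solvable by Remark~\ref{rem:wp}.

\begin{lem}[Green's formula]\label{lem:green}
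Let $x$ solve \eqref{eq:sys_pde} on the triangle bounded by the $i$-characteristic through $(z,t)$, the line of constant time $t$ and the boundary $z=0$. Then, with $s=\phi_i(z)$,
\begin{equation}\label{eq:green}
(\mathcal Vx(t))_i(z)=f_i(t+s)+\int_0^se_i^\top V(\phi_i^{-1}(r),0)\Lambda(0)f(t+s-r)\dd r
\end{equation}
holds for $\mathcal V=\mathcal K$. The same holds for $\mathcal V=\mathcal L$ and solutions of \eqref{eq:tar_pde}, with $\bar\Lambda$ and $\bar\phi_i$.
\end{lem}

\begin{proof}
At a point $(\zeta,t')$ of the triangle, define $\xi\in[\zeta,z]$ by $t'+\phi_i(\xi)=t+s$ and set $p=e_i^\top V(\xi,\zeta)\Lambda(\zeta)$. With the derivative $\mathrm D_j=\partial_{t'}-\lambda_j(\zeta)\partial_\zeta$ along the $j$-characteristics, \eqref{eq:ker_pde} becomes the adjoint system
\begin{equation}\label{eq:adj}
\mathrm D_jp_j=-\lambda_j\,(p\Lambda^{-1}A)_j,\qquad j=1,\dots,n.
\end{equation}
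Hence, $\sum_j\lambda_j^{-1}\mathrm D_j(p_jx_j)=0$, and the form
\[
\sum_jp_jx_j\,\mathrm d\big(t'+\phi_j(\zeta)\big)=e_i^\top V(\xi,\zeta)\big(x\dd\zeta+\Lambda x\dd t'\big)
\]
has zero integral around the triangle. This needs no smoothness, as it follows by integrating the $j$-th term along the $j$-characteristics and applying Fubini's theorem.

The side from $(0,t)$ to $(z,t)$ contributes $\int_0^ze_i^\top V(z,\zeta)x(\zeta,t)\dd\zeta$. On the characteristic side, $\xi=\zeta$ and $\mathrm d\zeta=-\lambda_i\dd t'$. There, the form equals $-\mathrm d(Nx)_i$ by \eqref{eq:ker_diag}, because $N$ mixes only components of equal velocity. As $N(0)=I$, this side contributes $(Nx)_i(z,t)-f_i(t+s)$. The side $\zeta=0$ contributes the negative of the integral in \eqref{eq:green}.
\end{proof}

\begin{lem}[Matching of traces]\label{lem:match}
With the backstepping gains, $\bar\chi(t)=\Theta(x(t),w(t))$ solves \eqref{eq:tar} for $t\ge|\tau_n|$ and has the same trace $f$ as $x$. For these $t$, one has $w_i(s,t)=F_i(s,t)$, where
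\begin{equation}\label{eq:F}
F_i(s,t)=f_i(t+s)-\int_0^sg_i(r)f_-(t+s-r)\dd r.
\end{equation}
\end{lem}

\begin{proof}
Since $f=Qf_-$, \eqref{eq:green} and \eqref{eq:g} give $(\mathcal Kx(t))_i(z)=F_i(\phi_i(z),t)$ whenever $t$ and $t+\phi_i(z)$ are nonnegative. Let $t\ge|\tau_n|$ and $s\in\mathcal I_i$. By \eqref{eq:ctrl_a}, \eqref{eq:ctrl_b} and $g_i=0$ on $\mathcal I_i$,
\[
w_i(s,t)=w_i(\tau_i,t+s-\tau_i)=F_i(\tau_i,t+s-\tau_i)=F_i(s,t).
\]
Thus, $\chi_i(z,t)=F_i(\bar\phi_i(z),t)$ in both cases of \eqref{eq:chi}. Let $X$ solve \eqref{eq:tar_pde} on $\Omega(0,\infty)$ with trace $f$. By \eqref{eq:green} and \eqref{eq:L0}, $(\mathcal LX(t))_i(z)$ has the same value. Hence, $X(t)=\mathcal L^{-1}\chi(t)=\bar\chi(t)$. Finally, $\chi=\mathcal L\bar\chi$ at $z=1$ gives \eqref{eq:end}, so that \eqref{eq:ctrl_c} again implies \eqref{eq:tar_bc}.
\end{proof}

\begin{rem}\label{rem:ker}
The existence of $K$ and $L$ also follows from Lemma~\ref{lem:clock}, in a short version of the argument of \cite{Hu19}. For $(z,t)=(1,0)$, the substitution leading to \eqref{eq:adj} maps the domain of the $i$-th kernel row onto $D_i$ (for $L$, onto $D_m$ or $D_n$). Apply Lemma~\ref{lem:clock} to \eqref{eq:adj}, with the negative of the clock that was used on this triangle for $\theta<1$.

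Each point of the characteristic side is now a foot for every component whose velocity differs from that of $i$, and \eqref{eq:ker_diag} supplies its value. For equal velocities, \eqref{eq:ker_diag} holds by $a_{ii}=0$ or \eqref{eq:M}. All other feet belong to the group of $i$. They lie on $t'=0$ for the faster components, where the data are free, and on $\zeta=0$ for the rest. For $K$, impose $p_j=-(p_+Q_0)_j$ on $\zeta=0$ if $i\le j\le m$, and free data if $i>m$. For $L$, \eqref{eq:L0} reads $p_-+p_+Q_0=-g_i$. It is met by the reflection $p_-=-g_i-p_+Q_0$ if $i\le m$, and by $p_+=-(g_i+p_-)S$ if $i>m$. \hfill$\triangle$
\end{rem}

\subsection{Closed-loop stability}

For the backstepping gains, the following result contains the main theorem of \cite{GDI}.

\begin{thm}[Closed-loop stability]\label{thm:main}
Let the plant \eqref{eq:sys} satisfy the assumptions of Section~\ref{sec:problem}, in particular \eqref{eq:order} and $\rank Q_0=m$. Let $B_0$, $B_1$, $B$ and $\bar B$ be such that \eqref{eq:tar} is asymptotically stable pointwise in space. Apply the feedback \eqref{eq:ctrl} with either the trace gains or the backstepping gains \eqref{eq:bgains}. Then, for all piecewise continuous ICs $x_0$ and $w_0$, the closed loop has a unique solution, and
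\[
\|x(t)\|+\|w(t)\|\to0\qquad\text{as }t\to\infty.
\]
In particular, the closed loop is asymptotically stable pointwise in space.
\end{thm}

\begin{proof}
Unique solvability was shown above. By Theorem~\ref{thm:equiv} or Lemma~\ref{lem:match}, $\bar\chi$ solves \eqref{eq:tar} from time $|\tau_n|$ on, starting from a piecewise continuous profile. The hypothesis at $z=0$ gives $f(t)=\bar\chi(0,t)\to0$. By \eqref{eq:side} together with \eqref{eq:store} or \eqref{eq:F},
\[
\|x(t)\|+\|w(t)\|\le c\sup_{s\in[\tau_n,\tau_m]}|f(t+s)|,\qquad t\ge|\tau_n|,
\]
and the right-hand side tends to zero.
\end{proof}

\section{Example}
\label{sec:example}

Let $\Lambda=\diag(2,1,-2,-1)$, $Q_0=I$ and $Q_1=0$, and let the constant $a_{12}=a$ be the only nonzero entry of $A$. Thus, a slow component drives a fast one. Choose a target with in-domain damping $\bar B=-\beta I$, $B_0=0$ and $B=0$. Integration along the characteristics gives
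\[
\hat f_2(z)=x_{0,2}(z),\qquad \hat f_1(z/2)=x_{0,1}(z)+a\int_{z/2}^zx_{0,2}(\zeta)\dd\zeta,\qquad z\in[0,1].
\]
The plant state leaves $\hat f_1$ free on $(1/2,1]$, and this is the piece stored in $w_1$. Moreover, $\bar\chi_{0,+}(z)=e^{-\beta z}\hat f_+(-z)$, $M^-(1)=e^{-\beta}I$, $J_2=J_3=J_4=0$ and $\bar J=0$. With $v(t)=w_-(1,t)$, the feedback \eqref{eq:ctrl} reads
\[
u_1(t)=v_1(t-\tfrac12)-a\int_{1/2}^1x_2(\zeta,t)\dd\zeta,\qquad u_2(t)=v_2(t),\qquad
v(t)=e^{-2\beta}B_1\begin{bmatrix}x_3(1,t-\frac12)\\ x_4(1,t)\end{bmatrix}
\]
for $t>1/2$. The trace satisfies $f_-(t+2)=e^{-2\beta}B_1f_-(t)$. Hence, the state tends to zero for all ICs if the spectral radius of $B_1$ is less than $e^{2\beta}$.

\section{Concluding remarks}

With the trace gains, the delay lines complete the plant state to one time window of the boundary trace. The rank condition serves to continue solutions backward in time in a way that agrees with the forward BC. Stability of the target is used only at $z=0$, so no pointwise limit has to be passed through an integral operator. Finally, the proof of \eqref{eq:store} does not use \eqref{eq:ctrl_c}. If $v(t)=w_-(\tau_m,t)$ is regarded as a new input, every solution therefore satisfies $x_-(0,t+\tau_m)=v(t)$. Under the rank condition assumed here, this recovers the input-output decoupling of \cite{GDI}.

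\end{document}
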